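\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\setlist{noitemsep}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Weak optimality of a given solution in interval linear programming: a direct NP-hardness proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rada, Hlad\'ik and Garajov\'a proved that it is NP-hard to decide whether a given point is optimal for some scenario of an interval linear program. Their proof combines linear programming duality with Rohn's hardness theorem for interval inequalities. We give a proof of a few lines that needs neither. The incidence matrix of a CNF formula, written with the entries $[0,1]$, $[-1,0]$ and $0$, is already a hard constraint matrix. The reduction gives strong NP-hardness with an exact objective and a zero right-hand side, for free as well as for nonnegative variables.
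\end{abstract}

\section{Introduction}

This note concerns the following question:

``\emph{Can the coefficients of a linear program be chosen from prescribed intervals so that a prescribed point becomes optimal?}''

Rada, Hlad\'ik and Garajov\'a \cite[Theorem~1]{RHG} showed that answering it is NP-hard. Our goals are
\begin{itemize}
\item to prove their theorem straight from satisfiability, by linear algebra alone,
\item to cover also the special family of programs that appears in their proof,
\item to compare the resulting hardness with the running time of their algorithm.
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:notation} states the problem, Section~\ref{sec:related} credits the sources of our construction, and Section~\ref{sec:former} lists what the former proof depends on. The new proof is in Section~\ref{sec:free}; it can be read right after the definitions. The lemma of Section~\ref{sec:aux} serves only to extend it to nonnegative variables in Section~\ref{sec:nonneg}. Section~\ref{sec:alg} treats the algorithm.

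\subsection{Notation and interval linear programming}\label{sec:notation}

An \emph{interval matrix} $\bm A$ consists of all real matrices $A$ with $\underline A\le A\le\overline A$ entrywise, for given bounds $\underline A\le\overline A$. Interval objects are printed in bold. We write $A_i$ for the $i$th row of $A$ and $e$ for an all-ones vector. For $\sigma\in\{-1,1\}^k$, the \emph{orthant} $\sigma$ is the closed set $\{z\in\R^k:\sigma_iz_i\ge0\text{ for all }i\}$.

\begin{definition}[Interval linear program]
An \emph{interval linear program} (ILP) is the family of all linear programs
\begin{equation}\label{eq:ilp}
\min\ c\T x\quad\text{s.t.}\quad Ax=a,\quad Bx\ge b,\quad x_j\ge0\ \ (j\in N),
\end{equation}
where $A\in\bm A$, $a\in\bm a$, $B\in\bm B$, $b\in\bm b$ and $c\in\bm c$ are chosen independently. Each choice is a \emph{scenario}. The index set $N$ is fixed, and the variables outside it are \emph{free}. The number of equations is denoted by $k$.
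\end{definition}

\begin{definition}[Weak feasibility and optimality]
A point is \emph{weakly feasible} if it is feasible in at least one scenario, and \emph{weakly optimal} if it is optimal in at least one scenario.
\end{definition}

\paragraph{The problems.} The input is an ILP and a point $x$, both with rational data.
\begin{enumerate}[label=(P\arabic*)]
\item Is $x$ weakly optimal?
\item Answer (P1) and, in the positive case, output a scenario in which $x$ is optimal.
\end{enumerate}

The only hardness result we import is the NP-completeness of 3-SAT \cite{Cook,Karp}, that is, of deciding satisfiability of a formula in conjunctive normal form (CNF) with at most three literals per clause.

\subsection{Related work}\label{sec:related}

A polynomial test for (P1) was proposed in \cite{LLL} and refuted in \cite{RHG}, where (P2) was also reduced to $2^k$ linear systems. Garajov\'a and Hlad\'ik \cite{GH} proved NP-hardness of deciding whether an ILP has any weakly optimal point. Buchheim and Duer \cite{BD} reduced 3-SAT to an inverse problem resembling (P1). Their parameters are shared by several right-hand sides, so their instances are not ILPs.

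The encoding we use comes from qualitative matrix theory. Davydov and Davydova \cite{DD90,DD97} related unsatisfiability of a formula to nontrivial solvability of $Ax=0$, $x\ge0$ for all matrices $A$ with a given sign pattern. Ando and Brualdi \cite{AB} characterized these patterns under the name \emph{sign-central matrices}. An earlier link between satisfiability and sign patterns is due to Klee, Ladner and Manber \cite{KLM}; see also \cite[Section~1.6.4]{KZ}. Neither the idea of reading a formula as a sign pattern nor Lemma~\ref{lem:orthant}, which is the geometry behind sign-centrality, is ours. What we add is the observation that the pattern, once its signs are replaced by closed intervals, is itself an instance of (P1) whose correctness can be checked directly. No result of these papers is assumed below.

\subsection{What the former proof depends on}\label{sec:former}

The only earlier proof of the theorem that we know is the one in \cite{RHG}. It uses strong duality to turn weak optimality of the origin into weak solvability of a system of interval inequalities. The hardness is then quoted from Rohn \cite[p.~58]{Fiedler}. Rohn's result rests in turn on Gerlach's description of weak solutions \cite{Gerlach} and on the hardness of the system $-e\le My\le e$, $e\T|y|\ge1$ \cite[Theorem~2.3]{Fiedler}, which is derived from the maximum cut problem through a matrix norm.

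One could shorten this chain with the familiar device $[-1,1]\,y_i=1$, $-1\le y_i\le1$, which forces $y_i=\pm1$ (see \cite{KLRK}). That would still leave the duality step and a layer of auxiliary constraints. Our proof has no intermediate problem and no auxiliary variable or constraint. Nothing has to be forced to a discrete value, because only signs matter.

\section{Auxiliary result -- convex sets and orthants}\label{sec:aux}

The next fact lets us avoid duality when the variables are nonnegative. Theorem~\ref{thm:main} does not use it.

\begin{lemma}\label{lem:orthant}
A convex set $K\subseteq\R^k$ that meets every orthant contains the origin.
\end{lemma}

\begin{proof}
We show by induction on $r$ that the convex set $K_r=\{z\in K:z_1=\dots=z_r=0\}$ meets every orthant. This holds for $K_0=K$. Given $r\ge1$ and $\sigma$, take a point of $K_{r-1}$ in the orthant $\sigma$, and one in the orthant that differs from $\sigma$ only in the $r$th sign. The segment joining them contains a point $z$ with $z_r=0$, and $z$ lies in $K_r$ and in the orthant $\sigma$. Finally, $K_k\ne\emptyset$ means $0\in K$.
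\end{proof}

\section{NP-hardness proof}\label{sec:hard}

Let $F$ be a CNF formula with variables $\xi_1,\dots,\xi_k$ and clauses $C_1,\dots,C_n$. We may assume that no clause contains a variable together with its negation, since such a clause is always true. Define a $k\times n$ interval matrix by
\begin{equation}\label{eq:matrix}
\bm A_{ij}=
\begin{cases}
[0,1]&\text{if $C_j$ contains the literal $\xi_i$,}\\
[-1,0]&\text{if $C_j$ contains the literal $\neg\xi_i$,}\\
[0,0]&\text{otherwise,}
\end{cases}
\end{equation}
and consider the ILP
\begin{equation}\label{eq:hard}
\min\ -e\T x\quad\text{s.t.}\quad\bm Ax=0.
\end{equation}
It is built in polynomial time, and the origin is feasible in each of its scenarios.

\subsection{The simple case: free variables}\label{sec:free}

\begin{theorem}\label{thm:main}
The origin is weakly optimal for \eqref{eq:hard} if and only if $F$ is satisfiable. Hence \textup{(P1)} is NP-hard.
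\end{theorem}

\begin{proof}
Fix $A\in\bm A$. The feasible set is the subspace $\ker A$. So the origin is optimal exactly when $e\T x$ vanishes on $\ker A$, that is, when $e\T$ lies in the row space of $A$:
\begin{equation}\label{eq:row}
y\T A=e\T\quad\text{for some }y\in\R^k.
\end{equation}

``$\Rightarrow$'': Let $A$ and $y$ satisfy \eqref{eq:row}, and make $\xi_i$ true exactly when $y_i>0$. For each $j$, the sum $\sum_iy_iA_{ij}=1$ has a positive term $y_iA_{ij}$. If both factors are positive, then $C_j$ contains the true literal $\xi_i$. If both are negative, then $C_j$ contains the true literal $\neg\xi_i$.

``$\Leftarrow$'': Given a satisfying assignment, put $y_i=1$ if $\xi_i$ is true and $y_i=-1$ otherwise. For each $j$, pick one true literal of $C_j$, say with variable $\xi_i$. Set $A_{ij}=y_i$ and fill the rest of column $j$ with zeros. Then $A\in\bm A$ and \eqref{eq:row} holds.
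\end{proof}

This completes the proof of \cite[Theorem~1]{RHG}. All numbers in \eqref{eq:hard} belong to $\{-1,0,1\}$, so the hardness holds in the strong sense.

\subsection{Nonnegative variables are allowed}\label{sec:nonneg}

The hard instances in \cite{RHG} have homogeneous equations and nonnegative variables, and the tested point is the origin. The same matrix works for this family.

\begin{theorem}\label{thm:nonneg}
Theorem~\ref{thm:main} remains true if some or all variables of \eqref{eq:hard} are required to be nonnegative.
\end{theorem}

\begin{proof}
If $F$ is satisfiable, the origin is optimal in some scenario of \eqref{eq:hard}. It stays optimal when sign constraints are added.

Let $F$ be unsatisfiable and let $A\in\bm A$. Read sign vectors as assignments, with $1$ meaning true. For each $\sigma\in\{-1,1\}^k$, the assignment $-\sigma$ falsifies some clause $C_j$. All literals of $C_j$ are then true under $\sigma$, so by \eqref{eq:matrix} the $j$th column of $A$ lies in the orthant $\sigma$. By Lemma~\ref{lem:orthant}, the convex hull of the columns contains the origin. Thus $Ax=0$ for some $x\ge0$ with $e\T x=1$. This point is feasible and has objective value $-1$, so the origin is not optimal.
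\end{proof}

\begin{example}
The unsatisfiable formula $(\xi_1\vee\xi_2)\wedge\neg\xi_1\wedge\neg\xi_2$ gives the scenarios
\[
A=\begin{pmatrix}\alpha&-\beta&0\\ \gamma&0&-\delta\end{pmatrix},
\qquad\alpha,\beta,\gamma,\delta\in[0,1].
\]
The origin is beaten by $(0,1,0)\T$ if $\beta=0$, by $(0,0,1)\T$ if $\delta=0$, and by $(1,\alpha/\beta,\gamma/\delta)\T$ otherwise. Without the last clause, the assignment $y=(-1,1)\T$ satisfies the formula. The proof then selects $A=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, for which the origin is optimal.
\end{example}

\begin{remark}
The theorem of Rohn quoted in \cite{RHG} follows as a by-product. Part ``$\Rightarrow$'' of the proof of Theorem~\ref{thm:main} uses only that $y\T A$ is positive. Hence the interval system $\bm A\T y\ge e$ is solvable in some scenario if and only if $F$ is satisfiable.
\end{remark}

\section{Algorithm for (P2)}\label{sec:alg}

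We now set the reduction against the algorithm of \cite[Theorem~3]{RHG}. For completeness we include its justification, which is the argument of \cite{RHG} in condensed notation.

Count the sign constraints of \eqref{eq:ilp} among the inequalities; this does not change $k$. Stack all constraints into a matrix $G\in\bm G$ with right-hand side $g\in\bm g$, the $k$ equations coming first. In this section only, we use the optimality conditions of linear programming \cite[Chapter~7]{Schrijver}: a feasible $x$ is optimal if and only if some $y$ satisfies
\begin{equation}\label{eq:kkt}
G\T y=c,\qquad y_i(G_ix-g_i)=0\ \text{ for all }i,\qquad y_i\ge0\ \text{ for }i>k.
\end{equation}

\begin{definition}
Let $\sigma\in\{-1,1\}^k$, and put $\sigma_i=1$ for $i>k$. For a given $x$, the \emph{testing system} $T_\sigma$ in the unknowns $y,H,h$ is
\[
Hx=h,\qquad H\T e\in\bm c,\qquad
\sigma_iy_i\ge0\ \text{ and }\ (H_i,h_i)\in y_i(\bm G_i,\bm g_i)\ \text{ for all }i.
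\]
\end{definition}

The system is linear, as its last condition reads $\sigma_iy_i(\underline G_i,\underline g_i)\le\sigma_i(H_i,h_i)\le\sigma_iy_i(\overline G_i,\overline g_i)$.

\begin{theorem}[\cite{RHG}]\label{thm:alg}
A point $x$ is weakly optimal if and only if it is weakly feasible and some $T_\sigma$ has a solution. A witnessing scenario is then obtained from any scenario in which $x$ is feasible: set $c=H\T e$, and replace row $i$ by $(H_i,h_i)/y_i$ whenever $y_i\ne0$.
\end{theorem}

\begin{proof}
``$\Rightarrow$'': Take a scenario in which $x$ is optimal, and $y$ from \eqref{eq:kkt}. Choose $\sigma$ with $\sigma_iy_i\ge0$ for all $i$. Then $y$ and $(H_i,h_i)=y_i(G_i,g_i)$ solve $T_\sigma$.

``$\Leftarrow$'': The data $(G,g,c)$ described in the statement lie in their intervals. The replaced rows hold at $x$ with equality, so $x$ stays feasible. Since $y_i=0$ forces $(H_i,h_i)=0$, we have $(H_i,h_i)=y_i(G_i,g_i)$ for all $i$. Substituting this into $T_\sigma$ gives \eqref{eq:kkt}.
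\end{proof}

\begin{corollary}
Let $L$ denote the input length.
\begin{enumerate}[label=\textup{\alph*)}]
\item \textup{(P1)} is strongly NP-complete, and \textup{(P2)} is solvable in time $2^kL^{O(1)}$.
\item If \textup{(P1)} is solvable in time $\rho^kL^{O(1)}$ for a constant $\rho\ge1$, then satisfiability of any CNF formula $F$ with $k$ variables is decidable in time $\rho^k|F|^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $x$, weak feasibility is a linear system in $(G,g)$. This system and each $T_\sigma$ can be solved in polynomial time \cite[Chapter~13]{Schrijver}. By Theorem~\ref{thm:alg}, the vector $\sigma$ is a certificate for (P1), and trying all $\sigma$ solves (P2). Strong hardness was shown in Section~\ref{sec:free}. Part~b) follows from Theorem~\ref{thm:main}, because \eqref{eq:hard} has exactly one equation per Boolean variable.
\end{proof}

In particular, any base $\rho<2$ would contradict the Strong Exponential Time Hypothesis \cite{IP}.

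\section{Conclusions}

Satisfiability is a special case of weak optimality testing, with Boolean variables as equations and clauses as columns. This yields the NP-hardness theorem of \cite{RHG}, in the strong sense, without linear programming duality and without any earlier result on interval systems. It also shows that lowering the base $2$ in the running time of the known algorithm would do the same for CNF satisfiability.

\end{document}
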